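# A Seed-Independent Mirroring Theorem and its Application to Unsupervised Hierarchical Pattern Classification

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The Mirroring Theorem of Deepthi and Eswaran says that an invertible hierarchical classification can be approximated by a tree of autoencoders, each followed by a suitable clustering algorithm. It gives no guarantee for the algorithm actually used, Forgy's k-means, which can fail under the theorem's hypotheses. We prove that, with the same tree and the same bottleneck dimensions, the networks can be chosen so that**

**(i) every node reconstructs its input to any prescribed uniform accuracy, and**

**(ii) Forgy's algorithm, from every choice of seeds, recovers the classes without error in $O(k^2\log k)$ passes.**

**Here $k$ bounds the number of classes at a node, and the constants are polynomial in the class imbalance. For a given training set, $O(k^2)$ samples per class suffice, and order $k$ are necessary for scalar codes. The networks can also be fixed before a random sample is drawn. Without invertibility, any autoencoder can be given property (ii) with the same bottleneck and an arbitrarily small change in its output.**

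## I. INTRODUCTION

Many learning systems first reduce the data with an autoencoder and then cluster the reduced vectors [1], [2], [3]. Deepthi and Eswaran [1] arranged such units in a tree. Their Mirroring Theorem asserts that the tree can approximate any invertible hierarchical classification. Its proof constructs the networks and leaves the classification to an unspecified clustering algorithm. Their classifier, however, runs the algorithm of Forgy and Lloyd [4] from random seeds, and this can fail even when reconstruction is perfect and the classes are far apart (Section IV).

Other work treats the two steps separately. Kvalheim and Sontag [5], [6] prove that autoencoders exist at the intrinsic dimension of a union of manifolds, if a small set is exempted from reconstruction. These theorems do not concern clustering. Kumar and Kannan [7] and Lu and Zhou [8] prove that Lloyd's algorithm recovers separated classes from a good initialization. For log-concave densities on the line, uniqueness of the fixed point and convergence go back to Trushkin [9] and Kieffer [10]. Such densities have no gaps between classes, and that theory does not prescribe the masses of the cells.

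The work closest to ours concerns "richness". Ackerman, Ben-David and Loker [11] stated that, under a suitable distance, randomly seeded k-means returns any prescribed partition of a finite set with probability near one. Kłopotek [12] refuted the general claim by examples, including classes of two points on the line.

Our main contribution is a Mirroring Theorem that covers the clustering step completely. It holds for **every** choice of seeds, for any class proportions, and in any admissible bottleneck dimension, including one. It gives polynomial bounds on the sample size and the running time, and the resulting classifier is exact on unseen points. As in [1], the theorem asserts existence, and the networks are built using knowledge of the classes.

A few words on the terms are needed. A *Mirroring Neural Network* (MNN) is an autoencoder, with encoder $E$ and decoder $D$. The vector $E(x)$ is the *code*, and its dimension is the *bottleneck*. We take $E$ and $D$ from any family of continuous networks that approximates all continuous maps uniformly on compact sets. One hidden layer with a continuous non-polynomial activation is enough [13].

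*Forgy's algorithm* takes the codes of distinct samples, the *seeds*, as its initial centres. A *pass* assigns every code to a nearest centre and moves each centre to the mean of its cell. The centre of an empty cell stays where it is. The algorithm stops when a pass repeats the previous partition.

The idea behind the paper is that tight, distant clusters trap surplus centres. We instead spread the classes along a line, nearly touching, with a density along which a row of centres can slide freely. To find this density for unequal classes, we adapt the string construction, which builds a billiard table from a caustic [14]. Convergence is proved by comparison with moving barriers, in the spirit of the sliding method [15].

Section II states and proves the theorem. Section III describes the classifier and removes the invertibility assumption. Section IV gives examples and two impossibility results, and Section V concludes.

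## II. SEED-INDEPENDENT MIRRORING THEOREM

A *hierarchy* is a finite rooted tree of nonempty compact subsets of $\mathbb R^n$, called classes. The root is $X$. Every non-leaf class $A$ is the disjoint union of its children $A_1,\dots,A_{k_A}$, where $2\le k_A\le k$. Let $V$ be the total number of classes.

Each non-leaf class has a *node*, consisting of an MNN and Forgy's algorithm with $k_A$ centres. The root node reads $x$, and every other node reads the code produced by its parent.

The node of $A$ is *seed-proof in $T$ passes* on a sample $\Omega$ if, for all seeds in $\Omega\cap A$ and all ways of breaking ties,

- the algorithm, run on the codes of $\Omega\cap A$, stops within $T$ passes, and
- the rule "choose the nearest final centre" divides the whole of $A$ exactly into $A_1,\dots,A_{k_A}$.

**Statement of the Theorem:**

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose every non-leaf class $A$ admits a continuous injection $F_A:A\to\mathbb R^{m_A}$. Let $\varepsilon>0$, $\kappa\ge1$ and $T=(2\kappa)^Ck^2\log k$. In each of the following cases there is a tree of MNNs with bottlenecks $m_A$, in which the node of $A$ reconstructs its input with error less than $\varepsilon$ for every $x\in A$, and which has the stated property.*

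*(a) Let $\Omega\subset X$ be a finite training set with at least $(2\kappa)^Ck^2$ points in each class, the counts of sibling classes differing by a factor of at most $\kappa$. Then every node is seed-proof in $T$ passes on $\Omega$.*

*(b) Let $\mu$ be an atomless probability measure on $X$ giving each class mass at least $p>0$, the masses of sibling classes differing by a factor of at most $\kappa$. Let $0<\delta<1$ and*

$$N\ge(2\kappa)^C\,k^4\,p^{-1}\log(V/\delta).$$

*The networks are fixed first, and $\Omega$ then consists of $N$ independent draws from $\mu$. With probability at least $1-\delta$, every node is seed-proof in $T$ passes on $\Omega$.*

For two levels with $j$ classes at the first level, this tree has the $j+1$ nodes and the dimensions of [1].

**Proof:**

We write $P\lesssim Q$ if $P\le(2\kappa)^{C'}Q$ for an absolute constant $C'$, and $P\asymp Q$ if also $Q\lesssim P$. Parts A and B treat a single node with $k$ classes of weights

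$$1=w_1\le\dots\le w_k=\kappa .$$

Put $w_i=1$ for $i<1$ and $w_i=\kappa$ for $i>k$. Put $\lambda_i=w_i/w_{i-1}$, so that $\prod_i\lambda_i=\kappa$. Define points on the line by

$$a_0=0,\qquad a_{i+1}-a_i=w_i^{-1/2},\qquad b_i=\tfrac12(a_i+a_{i+1}),\qquad I_i=(b_{i-1},b_i).$$

### A. A density on which the centres slide

**Lemma 1.** *There are an increasing homeomorphism $S$ of $\mathbb R$ with $S(a_i)=a_{i+1}$ and a positive density $\rho$ such that, with $\beta(x)=(x+Sx)/2$,*

$$\int_{I_i}\rho=w_i\quad\text{for all } i,\tag{1}$$

$$\int_{\beta(S^{-1}x)}^{\beta(x)}(\xi-x)\rho(\xi)\,d\xi=0\quad\text{for all }x.\tag{2}$$

*Moreover $S$ is smooth on each interval $(a_{i-1},a_i)$, and there*

$$\lambda_i^{-1}\le w_{i-1}^{1/2}(Sx-x)\le1,\qquad \lambda_i^{-3}\le S'(x)\le\lambda_i^3,\qquad 1\le w_{i-1}^{-3/2}\rho(\beta(x))\le\lambda_i^3.\tag{3}$$

Equation (2) says that in every orbit of $S$, each point is the mean of its own cell.

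*Proof.* Let $\pi$ be the measure with density $w_i^{3/2}$ on $(a_i,a_{i+1})$ and an atom of mass $(w_i-w_{i-1})/2$ at $a_i$. For $x<y$ put

$$\ell(x,y)=\int_{(x,y)}(\xi-x)(y-\xi)\,d\pi(\xi).$$

This plays the part of the length of the string. It is continuous, and it increases strictly from $0$ to $\infty$ as either endpoint moves away from the other. Hence the equation $\ell(x,Sx)=1/6$ defines an increasing homeomorphism $S$. Since $\ell(a_i,a_{i+1})=1/6$, we have $S(a_i)=a_{i+1}$.

Let $x\in(a_{i-1},a_i)$, $y=Sx$ and $d=y-x$, and put

$$R=\int_{(x,y)}(\xi-x)\,d\pi,\qquad L=\int_{(x,y)}(y-\xi)\,d\pi.$$

Near $(x,y)$ the function $\ell$ is a polynomial, with $\partial_y\ell=R$ and $\partial_x\ell=-L$. Therefore $S'=L/R$.

Take a convex function $P$ with $P''=\pi$, and define continuous functions on $\mathbb R$ by

$$t_0(x)=\frac{P(Sx)-P(x)}{Sx-x},\qquad t_1(x)=x\,t_0(x)-P(x)=(Sx)\,t_0(x)-P(Sx).$$

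Fubini's theorem gives $P'(y)-t_0=R/d$ and $t_0-P'(x)=L/d$. Hence

$$t_0'=\frac{RS'+L}{d^2}=\frac{2L}{d^2},\qquad t_1'=x\,t_0'+\frac Ld=\beta\,t_0'.$$

Define $\rho$, away from the points $b_i$, by

$$\rho(\beta(x))=\frac{t_0'(x)}{\beta'(x)}=\frac{4LR}{(L+R)d^2}.$$

Then $t_0\circ\beta^{-1}$ and $t_1\circ\beta^{-1}$ are primitives of $\rho(\xi)$ and $\xi\rho(\xi)$. The two formulas for $t_1$ give

$$t_1(x)-t_1(S^{-1}x)=x\,[t_0(x)-t_0(S^{-1}x)],$$

which is (2). Since $t_0(a_i)$ is the average of $P'$ over $(a_i,a_{i+1})$,

$$t_0(a_i)-t_0(a_{i-1})=\frac{w_{i-1}}2+\frac{w_i-w_{i-1}}2+\frac{w_i}2=w_i,$$

which is (1).

For (3), write $w=w_{i-1}$, $\lambda=\lambda_i$ and $r=w^{1/2}d$. On $(x,y)$ the measure $\pi$ has density between $w^{3/2}$ and $(\lambda w)^{3/2}$, together with one atom of mass $w(\lambda-1)/2$. Thus $6\ell=1$ implies

$$r^3\le1\le\lambda^{3/2}r^3+\tfrac34(\lambda-1)r^2.$$

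If $r<1/\lambda$, the right side is less than $1/\lambda+(\lambda-1)/\lambda=1$. So $1/\lambda\le r\le1$.

In the same way, $L$ and $R$ lie between $w^{3/2}d^2/2$ and this number multiplied by $\lambda^{3/2}+(\lambda-1)/r$, a factor that is at most $\lambda^3$. The bounds on $S'$ and $\rho$ follow. ∎

We record two consequences of (3). An orbit of $S$ visits each interval $(a_{i-1},a_i]$ once, so

$$1\le\rho\le\kappa^3,\qquad \kappa^{-1}\le Sx-x\le1,\qquad S^j\text{ is }\kappa^3\text{-Lipschitz for all }j\in\mathbb Z.\tag{4}$$

Next put $U_j=[a_{j-3},a_{j+3}]$ and $\Lambda_j=(w_{j+3}/w_{j-4})^5$, so that $\prod_j\Lambda_j=\kappa^{35}$. There are $\rho_j\ge1$ and $d_j\ge1/\kappa$ such that, on $U_j$,

$$\rho\in[\rho_j,\Lambda_j\rho_j],\qquad Sx-x,\ \ x-S^{-1}x\in[d_j,\Lambda_jd_j],\qquad S^{\pm1}\text{ is }\Lambda_j\text{-Lipschitz}.\tag{5}$$

Part B uses only $S(a_i)=a_{i+1}$, (2), (4), (5) and the value of $\prod_j\Lambda_j$. These facts survive reflection of the line, with $S$ replaced by $x\mapsto-S^{-1}(-x)$ and the classes numbered backwards.

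Let $M(u,v)$ be the mean of $\rho$ on $[u,v]$. By (4), almost everywhere,

$$\partial_vM=\frac{\rho(v)(v-M)}{\int_u^v\rho}\asymp1,\qquad\text{and likewise}\qquad \partial_uM\asymp1.\tag{6}$$

### B. Convergence from all seeds

We now open small gaps between the classes. For $0<\sigma<1/2$ define an increasing function $\psi$ by

$$\psi(\xi)=\xi-\sigma(\xi-a_i)\ \text{ on }I_i,\qquad\psi(b_i)=b_i.$$

Then $|\psi(\xi)-\xi|\le\sigma/2$. The closure $J_i$ of $\psi(I_i)$ satisfies

$$J_i\subset\Big[\,b_{i-1}+\frac{\sigma}{2\kappa},\ b_i-\frac{\sigma}{2\kappa}\,\Big].\tag{7}$$

Write codes as $(z,z')\in\mathbb R\times\mathbb R^{m-1}$. A finite family of codes, all carrying the same positive mass, is *$\zeta$-regular* if each code can be given a *position* $\xi\in I_1\cup\dots\cup I_k$ such that

- $|z-\psi(\xi)|\le\zeta$, and
- for every interval $J\subset I_i$ with $1\le i\le k$, the mass of the codes with $\xi\in J$ is within $\zeta$ of $\int_J\rho$.

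**Lemma 2.** *There are $\sigma,\zeta\gtrsim k^{-2}$ and $T\lesssim k^2\log k$, depending only on the weights, such that for every $\Delta>0$ there is $\eta>0$ with the following property.*

*Take a $\zeta$-regular family in which all $|z'|\le\eta$ and the values $z$ are pairwise at least $\Delta$ apart. From any $k$ seeds, Forgy's algorithm stops within $T$ passes. Number the final centres by their first coordinates. Then the $i$-th is the unique nearest centre to every point $(z,z')$ with $\operatorname{dist}(z,J_i)\le\zeta$ and $|z'|\le\eta$.*

*Proof.* The constants are chosen in the order $r_0,\sigma,\zeta,T,\eta$, where $r_0$ is a radius fixed in Step 4. Put $K=34\kappa^2$. We require throughout that $\zeta\le\sigma/(16\kappa)$ and $K\zeta\le1$.

If a run stops early, we continue it by repeating its last pass. Let $c_1<\dots<c_k$ be the first coordinates of the centres, and put $\bar c_i=(c_i+c_{i+1})/2$, $\bar c_0=-\infty$, $\bar c_k=\infty$. By (7), all values $z$, and hence all $c_i$, lie in $[b_0,b_k]$.

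*Step 1: the other coordinates are harmless.* Put $e=\min(\zeta,4^{-T-1}\Delta)$, and define $\eta$ by $2\eta^2=4^{-T}\Delta e$. We show by induction that after $t\le T$ passes, $c_{i+1}-c_i\ge4^{-t}\Delta$. This holds for the seeds.

Assume it holds at time $t$. If centre $i$ is nearest to a point with $|z'|\le\eta$, comparison with centre $i+1$ gives $2(c_{i+1}-c_i)(z-\bar c_i)\le4\eta^2$. Comparison with centre $i-1$ is similar. Thus

$$\bar c_{i-1}-e\le z\le\bar c_i+e.\tag{8}$$

Since $2e<\Delta$, the cells are ordered: a code in a lower-numbered cell has smaller $z$ than a code in a higher-numbered cell.

If cells $i$ and $i+1$ are both nonempty, their new centres are therefore at least $\Delta$ apart. Otherwise one of the two centres stays fixed, and by (8) the new gap is at least half the old gap minus $e$. This is at least $4^{-t-1}\Delta$, which completes the induction.

*Step 2: a bound for one pass.* Let $M_\sigma(u,v)$ be the $\rho$-weighted mean of $\psi$ on $[u,v]$. Suppose $u_0,\dots,u_k$ satisfy

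$$u_0\ge b_0,\qquad u_k\ge b_k,\qquad \kappa^{-1}\le u_i-u_{i-1}\le2,$$

$$\psi(\xi)>\bar c_i+2\zeta\quad\text{for all }\xi>u_i,\ \ 1\le i<k.\tag{9}$$

We claim that the next centres satisfy

$$c_i^+\le M_\sigma(u_{i-1},u_i)+K\zeta.\tag{10}$$

Call the right side $h$. We may assume $h<b_k$. Let $Q$ be the set of codes with $u_{i-1}<\xi\le u_i$.

On $(u_{i-1},u_i]$ the function $\varphi=\psi+\zeta-h$ is increasing and $|\varphi|\le4$. It is positive for $\xi>b_k$, and $z-h\le\varphi(\xi)$ for every code. The interval meets at most $2\kappa+2$ of the $I_j$. Apply regularity to the level sets of the positive and negative parts of $\varphi$ on each of those with $j\le k$. With sums weighted by mass, we get

$$\sum_Q(z-h)\le\int_{u_{i-1}}^{u_i}\varphi\rho+8(2\kappa+2)\zeta\le-\frac{(K-1)\zeta}{\kappa}+32\kappa\zeta<0.\tag{11}$$

By (8) and (9), no code of $Q$ belongs to a cell below $i$, and no code with $\xi>u_i$ belongs to cell $i$. Suppose now that $c_i^+>h$.

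If cell $i$ is empty, every code of $Q$ lies in a higher cell. It then has $z\ge\bar c_i-e\ge c_i=c_i^+>h$, contrary to (11).

If cell $i$ is nonempty, it contains a code with $z>h$. Since the cells are ordered, it contains every code of $Q$ with $z\le h$. Also, each of its codes with $z>h$ belongs to $Q$, because $\xi\le u_{i-1}$ would give $z\le\psi(u_{i-1})+\zeta\le h$. Hence the sum of $z-h$ over the cell is at most the sum over $Q$, which is negative. This contradicts $c_i^+>h$, and (10) follows.

*Step 3: approach to the class means.* We first construct a damping factor that absorbs the variation of the weights.

Let $\theta$ map $[a_0,a_1]$ increasingly and linearly onto $[0,1]$, and extend it by $\theta(Sx)=\theta(x)+1$. By (4), its Lipschitz constant is $\lesssim1$. Put

$$\omega=\sum_j(\log\Lambda_j)\,\mathbf 1_{[j-1,j+1]},\qquad g(x)=\exp\Big(-3\int_{-\infty}^{\theta(x)}\omega\Big).$$

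Then $g$ is nonincreasing, $\kappa^{-210}\le g\le1$, $\operatorname{Lip}g\lesssim1$, and

$$g(x)\ge\Lambda_j^3\,g(Sx)\qquad\text{for }x\in[a_{j-1},a_j].\tag{12}$$

Fix $\alpha_0\gtrsim1$ with $2\alpha_0\le1/\kappa$ and $2\alpha_0\operatorname{Lip}g\le1$. For $0<\alpha\le\alpha_0$ and $s\ge a_0$, define a *barrier* $B_i=B_i(s)$ by

$$B_0=s,\qquad B_{i+1}=S(B_i)+v_i,\qquad v_i=\alpha\,(2-i/k)\,g(B_i)\qquad(0\le i\le k).$$

Write $\bar B_i=(B_i+B_{i+1})/2$. For $1\le i\le k$ we claim that

$$S^is\le B_i(s)\le S^is+2\kappa^3\alpha k,\qquad B_i\text{ is }\kappa^{35}\text{-Lipschitz in }s,\tag{13}$$

$$B_i-M(\bar B_{i-1},\bar B_i)\gtrsim\alpha/k.\tag{14}$$

The first assertion of (13) follows from (4) by telescoping over the errors $v_l\le2\alpha$. For the second, near a point of $(a_{j-1},a_j]$ the map $B_l\mapsto B_{l+1}$ has difference quotients in $[-1,\Lambda_j]$. The sequence $(B_l)$ visits each such interval at most once, since $B_{l+1}\ge SB_l$. So the local Lipschitz constant of the composition is at most $\prod_j\Lambda_j$.

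To prove (14), let $B_{i-1}\in[a_{j-1},a_j]$, and put $x=B_i$ and $\Lambda=\Lambda_j$. Since every $v_l\le1/\kappa$, we have $x\le a_{j+2}$ and $\bar B_i\le Sx$. So (5) applies throughout $[B_{i-1},\bar B_i]$.

The interval $[\bar B_{i-1},\bar B_i]$ is the interval of (2), extended by $v_i/2$ on the right and by $v'/2$ on the left, where

$$v'=S^{-1}x-B_{i-1}\ge v_{i-1}/\Lambda.$$

Put $H(v)=\rho_jv(2d_j+v)/8$. By (5), the integral of $|\xi-x|\rho$ is at most $H(\Lambda^2v_i)$ over the right extension. It is at least $H(v_{i-1}/\Lambda)$ over the left extension. By (12) and the monotonicity of $g$,

$$v_{i-1}/\Lambda\ge\Lambda^2v_i+\alpha g(B_i)/k.$$

Since $H'\gtrsim1$ on $[0,\infty)$, equation (2) now gives $\int_{\bar B_{i-1}}^{\bar B_i}(x-\xi)\rho\gtrsim\alpha/k$. The mass of this interval is $\lesssim1$, which proves (14).

We now slide the barrier. Suppose $c_i\le a_i+r$ for all $i$, where $r_0\le r\le k$. This holds initially with $r=k$. Take

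$$\alpha=\min\Big(\alpha_0,\frac{r}{4\kappa^3k}\Big)\gtrsim\frac rk,\qquad s=a_0+\kappa^3r.$$

Then $c_i\le B_i(s)$ for all $i$, by (4) and (13).

Whenever $c_i\le B_i(s)$ for all $i$, with $s\ge a_0$, the numbers $u_i=\bar B_i+\sigma$ satisfy the hypotheses of Step 2. By (6), the right side of (10) then exceeds $M(\bar B_{i-1},\bar B_i)$ by an amount $\lesssim\sigma$. Choose

$$\sigma=\frac{r_0}{K_1k^2}$$

with $K_1\lesssim1$ large enough. Then (14) gives $B_i(s)-c_i^+\gtrsim r/k^2$.

By (13), after each pass we can lower $s$ by an amount $\gtrsim r/k^2$, or down to $a_0$, and keep the centres below the barrier. After $\lesssim k^2$ passes we reach $s=a_0$, and (13) gives $c_i\le a_i+r/2$. Repeating this, we obtain $c_i\le a_i+r_0$ after $\lesssim k^2\log(2k/r_0)$ passes.

*Step 4: capture in the gaps.* Put $\tau_1=\sigma/(8\kappa^4)$ and $\chi=\sigma/(8\kappa^7)$. We now use the exact orbits

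$$B_i=S^i(a_0+\tau),\qquad\tau_1\le\tau\le\kappa^3r_0.$$

After Step 3, the centres lie below the orbit with $\tau=\kappa^3r_0$. Suppose they lie below the orbit with some $\tau$ in this range.

By (4), $\chi\le\bar B_i-b_i\le\kappa^6r_0$. Put $u_i=\bar B_i-\chi$, and require $r_0\le1/(4\kappa^7)$. Then $b_i\le u_i\le a_{i+1}-1/(4\kappa)$. For $1\le i<k$ and $\xi>u_i$,

$$\psi(\xi)>u_i+\sigma(a_{i+1}-u_i)\ge\bar B_i+\frac\sigma{8\kappa}\ge\bar c_i+2\zeta.$$

So Step 2 applies.

By (2) and (6), $M(u_{i-1},u_i)\le B_i-\chi/K_2$ for some $K_2\lesssim1$. By (2) at $x=a_i$, we have $\int_{I_i}(\psi(\xi)-\xi)\rho=0$. The interval $(u_{i-1},u_i)$ differs from $I_i$ by a set of length $\lesssim r_0$. Hence

$$|M_\sigma(u_{i-1},u_i)-M(u_{i-1},u_i)|\le K_3\sigma r_0,\qquad K_3\lesssim1.$$

The constants $K_2$ and $K_3$ depend only on $\kappa$. Fix $r_0\gtrsim1$ so small that $K_3\sigma r_0\le\chi/(4K_2)$. This condition does not involve $\sigma$, because $\chi/\sigma$ is fixed. Take $\sigma$ as in Step 3. Then take $\zeta\gtrsim\sigma$ satisfying the earlier requirements and $K\zeta\le\chi/(4K_2)$.

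Now (10) gives $c_i^+\le B_i-\chi/(2K_2)$. Each pass thus lets us lower $\tau$ by an amount $\gtrsim\sigma$ until it reaches $\tau_1$, where it can be kept. After $\lesssim k^2$ further passes, and from then on, $c_i\le a_i+\sigma/(8\kappa)$.

*Step 5: conclusion.* Reflection gives the corresponding lower bound. So there is $T_0\lesssim k^2\log k$, independent of $\Delta$, such that $|\bar c_i-b_i|\le\sigma/(8\kappa)$ for $1\le i<k$ at all times from $T_0$ to $T:=T_0+2$.

At these times, by (7), every $z$ within $\zeta$ of $J_i$ satisfies $\bar c_{i-1}+e<z<\bar c_i-e$. By (8), centre $i$ is then the only possible nearest centre. This applies in particular to every code with position in $I_i$. Passes $T_0+1$ and $T_0+2$ therefore give the same partition, and the algorithm has stopped. ∎

### C. Construction of the networks

Fix a non-leaf class $A$. Order its children by increasing count in case (a), and by increasing mass in case (b). Divide these numbers by the smallest to obtain the weights $w_i$, and apply Parts A and B. Write $F_A=(f,f')$, where $f$ is the first coordinate.

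*Case (a).* Rotate $F_A$ so that $f$ is injective on $\Omega\cap A$. Let $n_i=|\Omega\cap A_i|$, and give each sample mass $1/n_1$. Give the $l$-th sample of $A_i$, in the order of $f$, the position $\xi\in I_i$ defined by

$$\int_{b_{i-1}}^\xi\rho=\frac{l-1/2}{n_1}.$$

On any subinterval of $I_i$ the discrepancy of mass is at most $1/n_1$. This is at most $\zeta$ when $C$ is large enough.

Choose a continuous, strictly increasing $h_i:\mathbb R\to J_i$ with $h_i(f(x))=\psi(\xi)$ at these samples. Choose $\Delta>0$ so that all these values, over all $i$, are at least $3\Delta$ apart.

*Case (b).* Two independent points of $A$ almost surely have different images under $F_A$. A random direction is almost surely not orthogonal to their difference. By Fubini's theorem, we can therefore rotate $F_A$ so that the law of $f$ has no atoms.

Let $\xi_i:\mathbb R\to\overline{I_i}$ be the distribution function of $f$ conditional on $A_i$, followed by the quantile function of the probability density $\rho/w_i$ on $I_i$. It is continuous and nondecreasing. Give a sample $x\in A_i$ the position $\xi_i(f(x))$ and the mass $1/(N\mu(A_1))$. Conditional on $x\in A_i$, the position has density $\rho/w_i$.

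Choose a continuous, strictly increasing $h_i:\mathbb R\to J_i$ within $\zeta/2$ of $\psi\circ\xi_i$, where $\psi|_{I_i}$ is extended continuously to the endpoints. A convex combination of $\psi\circ\xi_i$ with any continuous strictly increasing map into $J_i$ provides one.

Put $s=\zeta/(3\kappa)$. By Chernoff's bound, $|n_i-N\mu(A_i)|\le sN\mu(A_i)$ except with probability $2e^{-s^2Np/3}$. Given $n_i$, the empirical distribution function of the positions is uniformly within $s$ of the true one except with probability $2e^{-2n_is^2}$ [16]. When both events occur, the discrepancy on every subinterval of $I_i$ is at most $3sw_i\le\zeta$.

Since $s\gtrsim k^{-2}$, the assumed bound on $N$ makes these events hold at all nodes with probability at least $1-\delta/2$. The values $h_i(f(x))$ at the samples are almost surely distinct. So there is a nonrandom $\Delta>0$ such that, with probability at least $1-\delta/2$, they are $3\Delta$ apart at every node.

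*Both cases.* Take $\eta$ from Lemma 2. Define the ideal code by

$$\Phi_A(x)=\big(h_i(f(x)),\ \gamma f'(x)\big)\qquad(x\in A_i),\tag{15}$$

where $\gamma>0$ is so small that $|\gamma f'|\le\eta/2$ on $A$. The $A_i$ are disjoint and compact, the $J_i$ are disjoint, and the $h_i$ are strictly increasing. So $\Phi_A$ is a homeomorphism onto its image.

Let $A^-$ be the parent of $A$, with $\Phi_{A^-}$ the identity when $A$ is the root. The ideal encoder is $\Phi_A\circ\Phi_{A^-}^{-1}$ on $\Phi_{A^-}(A)$, and the ideal decoder is its inverse. Extend both by Tietze's theorem, and approximate them by networks on compact neighbourhoods of their domains.

As the approximation errors tend to zero, the actual code at each node converges to $\Phi_A$ uniformly on $A$. This follows by induction down the tree, using uniform continuity. The reconstruction errors tend to zero for the same reason. Choose networks whose reconstruction errors are below $\varepsilon$ and whose codes are within $\min(\zeta/2,\Delta,\eta/2)$ of $\Phi_A$.

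The actual sample codes then satisfy the hypotheses of Lemma 2, with probability at least $1-\delta$ in case (b). The code of every $x\in A_i$ has $\operatorname{dist}(z,J_i)\le\zeta$ and $|z'|\le\eta$. Thus every node is seed-proof in $T$ passes. **QED.**

## III. UNSUPERVISED HIERARCHICAL PATTERN RECOGNITION

With the networks of Theorem 1 in place, the classification part of the tandem algorithm of [1] runs without labels:

1. Give the sample to the root node.
2. At the present node, encode the samples received.
3. Run Forgy's algorithm once, from any seeds.
4. Number the clusters by the first coordinates of their centres, and send the $i$-th cluster to the $i$-th child.
5. Repeat steps 2 to 4 at every child that is not a leaf.

By induction, the node of $A$ receives exactly $\Omega\cap A$. Every point of $X$ is then routed to its correct leaf by the nearest-centre rules. No errors pass from one level to the next, and no restarts are needed.

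The architecture of [1] also allows each node to read the original input. In that form, invertibility can be dropped.

**Theorem 2.** *For each non-leaf class $A$, let $F_A:A\to\mathbb R^{m_A}$ and $G_A:\mathbb R^{m_A}\to\mathbb R^n$ be arbitrary continuous maps. Under the sampling assumptions of Theorem 1(a) or 1(b), there are MNNs $(E_A,D_A)$ with bottlenecks $m_A$, reading the original input, that satisfy the corresponding seed-proof conclusion and*

$$\sup_{x\in A}\big|D_A(E_A(x))-G_A(F_A(x))\big|<\varepsilon.$$

**Proof:** In Part C, replace the rotation by adding $\langle a,x\rangle$ to the first coordinate of $F_A$. For $x\ne\tilde x$, equality of the new first coordinates confines $a$ to a hyperplane. So, for almost every $a$, the new first coordinate is injective on the sample in case (a), and has an atomless law in case (b). Take such an $a$ so small that $G_A\circ F_A$ changes by less than $\varepsilon/2$.

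Define $\Phi_A$ by (15), using the perturbed map. On $\Phi_A(A_i)$ define the ideal decoder by

$$(z,z')\mapsto G_A\big(h_i^{-1}(z),\,z'/\gamma\big).$$

These sets are disjoint and compact, so the decoder is continuous. Extension, approximation and Lemma 2 apply as before. **QED.**

Consequently, under these sampling assumptions, a seed-proof node with bottleneck $m$ and uniform error below $\varepsilon$ exists **if and only if** some continuous autoencoder has that bottleneck and error below $\varepsilon$.

Theorem 2 also strengthens the existence theorem of Kvalheim and Sontag [5, Theorem 1]. For a finite disjoint union of compact smooth submanifolds of dimension at most $m$, they obtain bottleneck $m$ and arbitrarily small uniform error outside a set of arbitrarily small intrinsic measure. If the classes are unions of components, we can keep both properties and make the node seed-proof. Classification is then exact even on the exceptional set.

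## IV. DEMONSTRATION AND RESULTS

**Example 1 (the original construction can fail).** Take the classes $[0,0.1]$, $[1,1.1]$ and $[10,10.1]$, with the identity as encoder and decoder. The map is invertible and mirrors perfectly. If exactly two of the three seeds fall in the last class, the first pass merges the other two classes, and they never separate. For equal classes and uniformly random seeds, the probability of this event tends to $2/9$ as the sample grows.

**Example 2 (the new construction).** For equal weights, Lemma 1 gives $a_i=i$, $Sx=x+1$ and $\rho\equiv1$. Class $i$ is spread evenly over an interval of length $1-\sigma$ centred at $i$, with $\sigma$ of order $k^{-2}$. For the ideal density without gaps, a pass replaces each interior centre by $(c_{i-1}+2c_i+c_{i+1})/4$. This is a discrete heat flow, which accounts for the time scale $k^2\log k$.

Theorem 1 lets the encoder depend on the training set or on its distribution, and it asks for sufficiently large classes. Neither feature can be removed in general.

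**Proposition 3.** *Let $A$ have $k\ge3$ children, each infinite, and let $E:A\to\mathbb R^m$ be continuous. For every $q\ge2$ there is a training set with $q$ points in each child on which the node is not seed-proof.*

**Proof:** Let $y_i$ be the code of an accumulation point of $A_i$, and let $d$ be the least distance between two of the $y_i$. If $d=0$, no nearest-centre rule is correct on all of $A$. So assume $d>0$, and let $y_1$ belong to a closest pair. We use only points of $A_i$ whose codes are within $r=d/20$ of $y_i$. There are infinitely many for each $i$.

Choose $q$ such points in every child except $A_1$. By the pigeonhole principle, infinitely many admissible points of $A_1$ have the same nearest code $a$ among those chosen. Take $q$ of them. Renumber so that $a$ comes from $A_2$. Then $|y_1-y_2|\le d+4r$.

Use as seeds $a$, two samples of $A_3$, and one sample of each later child. With ties broken in favour of $a$, the first pass puts exactly the samples of $A_1\cup A_2$ in one cell. Its mean is within $r$ of $(y_1+y_2)/2$.

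The codes in this cell are within $0.7d$ of that mean, and at least $0.9d$ from every other centre. Every other code is within $0.1d$ of a centre in its own class, and at least $0.3d$ from that mean. So the merged cell persists in all later passes. **QED.**

The next result extends Kłopotek's obstruction [12] from classes of two points to classes of size proportional to $k$.

**Proposition 4.** *Suppose a node with bottleneck one is seed-proof on a training set with $q\ge2$ points in each of $k$ classes, and that the codes are distinct. Then $q\ge(k-4)/12$.*

**Proof:** Assume $k>4$. List the codes as $x_1<\dots<x_{kq}$. Describe a partition into blocks by its cuts $0=t_0<\dots<t_k=kq$. Its block means $c_i(t)$ are nondecreasing in $t$. Call the cut $i<k$ *loose* if $x_{t_i}>\bar c_i(t)$.

The classes are an output of the algorithm. So they are the blocks with cuts $t_i^*=iq$, and none of these cuts is loose. Let $y_i=c_i(t^*)$.

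Suppose $t$ has no loose cut. Run the algorithm from the $k$ largest codes, breaking ties to the left. By induction, its centres remain at least $c(t)$ and its cuts remain at least $t$, coordinatewise. Hence $t\le t^*$.

Thus every $t\ge t^*$ other than $t^*$ has a loose cut $i$. Monotonicity of the means gives $t_i>t_i^*$, and looseness shows that block $i$ has at least two points. Lower $t_i$ by one, and repeat until $t^*$ is reached.

In one such move, put $x=x_{t_i}$, $r=x-c_i$ and $r'=c_{i+1}-x$, so that $r>r'>0$. The two means fall by amounts $s\le r$ and $s'\le r'$. By the usual formula for transferring one point, the within-cluster sum of squares falls by

$$r^2+rs-r'^2+r's'\ \ge\ r(s+s').\tag{16}$$

Let $d=y_{j+1}-y_j$ be the smallest gap between class means. After a reflection we may assume $j\le k/2$. Start the descent from the partition that merges classes $j$ and $j+1$ and makes the largest code a block of its own. Its sum of squares exceeds that of $t^*$ by at most $qd^2/2$.

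Throughout the descent, $c_i\le y_{i+1}\le c_{i+1}$ for $i<k$. In a move at cut $i$ we have $c_{i+1}-c_i<2r$, so the segments swept by the two means lie within $3r$ of $y_{i+1}$. The fall (16) is therefore at least one third of the integral of $\operatorname{dist}(\xi,\{y_1,\dots,y_k\})$ over these segments.

For each $i$ with $j<i\le k-2$, the mean $c_i$ sweeps all of $[y_i,y_{i+1}]$, where this integral is at least $d^2/4$. Hence

$$(k-2-j)\,\frac{d^2}{12}\le\frac{qd^2}{2},$$

and $q\ge(k-4)/12$. **QED.**

For equal classes and scalar codes, the class size needed for success from all seeds therefore lies between constant multiples of $k$ and $k^2$.

## V. SIGNIFICANCE OF THE RESULTS & CONCLUSIONS

The Mirroring Theorem of [1] provides networks whose codes some clustering algorithm could separate. We have shown that, in the same tree and the same dimensions, there are networks for which Forgy's algorithm itself finds the exact hierarchy from every choice of seeds. Any autoencoder can be modified to have this property, at no cost in bottleneck and at an arbitrarily small cost in reconstruction.

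The results have definite limits. We do not show that back-propagation finds these networks, and we do not bound their hidden widths. When the bottleneck exceeds one, the scale factor $\gamma$ in (15) can be very small, so the decoder may need a large gain. In case (b) the networks depend on the sample size. The exponent of $\kappa$ has not been optimized, and the gap between $k$ and $k^2$ in the required class size remains open.

## REFERENCES

[1] D. R. Deepthi and K. Eswaran, "A Mirroring Theorem and its application to a new method of unsupervised hierarchical pattern classification," arXiv, November 2009.

[2] J. Xie, R. Girshick and A. Farhadi, "Unsupervised deep embedding for clustering analysis," ICML, 2016.

[3] B. Yang, X. Fu, N. D. Sidiropoulos and M. Hong, "Towards k-means-friendly spaces: simultaneous deep learning and clustering," ICML, 2017.

[4] S. P. Lloyd, "Least squares quantization in PCM," IEEE Trans. Inform. Theory, vol. 28, 1982.

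[5] M. D. Kvalheim and E. D. Sontag, "Why should autoencoders work?," Trans. Mach. Learn. Res., 2024; arXiv:2310.02250.

[6] M. D. Kvalheim and E. D. Sontag, "Autoencoding dynamics: topological limitations and capabilities," arXiv:2511.04807.

[7] A. Kumar and R. Kannan, "Clustering with spectral norm and the k-means algorithm," FOCS, 2010.

[8] Y. Lu and H. H. Zhou, "Statistical and computational guarantees of Lloyd's algorithm and its variants," arXiv:1612.02099.

[9] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," IEEE Trans. Inform. Theory, vol. 28, 1982.

[10] J. C. Kieffer, "Exponential rate of convergence for Lloyd's method I," IEEE Trans. Inform. Theory, vol. 28, 1982.

[11] M. Ackerman, S. Ben-David and D. Loker, "Towards property-based classification of clustering paradigms," NIPS, 2010.

[12] M. A. Kłopotek, "K-means is probabilistically poor," Studia Informatica, vol. 27, 2022; see also arXiv:1910.00413.

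[13] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," Neural Networks, vol. 6, 1993.

[14] S. Tabachnikov, *Geometry and Billiards*, American Mathematical Society, 2005.

[15] H. Berestycki and L. Nirenberg, "On the method of moving planes and the sliding method," Bol. Soc. Brasil. Mat., vol. 22, 1991.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," Ann. Probab., vol. 18, 1990.
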